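\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{observation}[theorem]{Observation}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\NP}{\mathsf{NP}}
\newcommand{\PP}{\mathsf{P}}
\newcommand{\Wone}{\mathsf{W[1]}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\hor}{\mathsf{hor}}
\newcommand{\ver}{\mathsf{ver}}

\title{Nearly Perfect MST Covers:\\ Pleasing a Fixed Number of Agents with Few Extra Edges}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Each of $k$ agents ranks the edges of a connected $n$-node graph, and we must select a subgraph that contains a minimum spanning tree of every agent.
Since $n-1$ edges are needed in any case, the price of the agents' disagreement is the number of extra edges.
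It is known how to decide whether this price is zero, but the known approximation guarantee allows $\Omega(n)$ extra edges even when one suffices.
We show that if $t$ extra edges suffice, then a solution with $O(k^9t^2)$ extra edges can be found deterministically in time $2^{O(k)}$ times a polynomial.
For fixed $k$, this gives a polynomial-time $O(\sqrt n)$-approximation of the number of extra edges.
For every fixed $k\ge3$, neither the exponent of $t^2$ nor that of $\sqrt n$ can be improved unless $\PP=\NP$.
Finally, we solve the problem exactly in polynomial time when $k$ and $t$ are both fixed, and show that it is $\Wone$-hard with parameter $k+t$.
\end{abstract}

\section{Introduction}

A minimum spanning tree (MST) is the cheapest way to connect a set of sites, provided that everyone agrees on what the connections cost.
When several parties evaluate the connections differently, there may be no tree that all of them consider optimal.
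One response is to look for a compromise tree, as in social choice on spanning trees~\cite{DKP}.
Li, Wu, Xu and Zhang~\cite{LWXZ} proposed another: build more than a tree, so that each of the $k$ agents finds one of her own MSTs in the network.
Their \emph{multiagent MST cover problem} (MMCP) asks for such a network with as few edges as possible.

They gave two algorithms.
The first decides whether there is a \emph{perfect} cover, that is, a single tree that is minimum for everyone.
The second is a voting rule that approximates the total number of edges within a factor of $\ln k+1$, which they showed to be asymptotically optimal.

These results leave open the situation that motivates the model, in which no tree pleases everyone but a tree with a few more edges does.
Every cover has at least $n-1$ edges, so the quantity that a planner can influence is the \emph{excess}, the number of edges beyond $n-1$.
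A ratio on the total size says little about it.
Even when one extra edge suffices, the guarantee of the voting rule allows about $n\ln k$ of them.
In a simple planar graph, such as a typical road map, selecting all edges is already a $3$-approximation.
We therefore study the following question: if a nearly perfect cover exists, can we find one?

\subsection{Our Contributions}

We answer this question for every fixed number of agents with arbitrary rankings.
Let $t^*$ be the minimum excess.

\medskip
{\bf Main Results.}
For every fixed $k$, a cover with excess $O((t^*)^2)$ can be computed in polynomial time, and the excess can be approximated within $O(\sqrt n)$.
For every fixed $k\geq 3$, both exponents are optimal unless $\PP=\NP$.
If $t^*$ is also bounded by a constant, an optimal cover can be computed in polynomial time.
\medskip

More precisely, our main algorithm runs in time $2^{O(k)}m^{O(1)}$ on a graph with $m$ edges, and returns a cover with excess $O(k^9(t^*)^2)$ (Theorem~\ref{thm:main}).
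To our knowledge, no guarantee independent of $n$ was known, even for $k=3$ and $t^*=1$.
The lower bound (Theorem~\ref{thm:hard}) starts at three agents, which is the first possible case.
Indeed, the MSTs of an agent are the bases of a matroid, so matroid intersection~\cite{Edmonds} solves the problem for two agents.

The exact algorithm (Theorem~\ref{thm:exact}) extends the perfect cover theorem of~\cite{LWXZ} to any constant excess when $k$ is fixed.
The degree of its running time depends on $k$ and the excess, and a $\Wone$-hardness result (Theorem~\ref{thm:w1}) indicates that it cannot be independent of both.
Like the algorithms of~\cite{LWXZ}, ours use only the agents' rankings.

Both algorithms rest on one structural fact.
After some contractions, each node has a natural position in $k$-dimensional space, and a nearly perfect cover is determined by a few disjoint paths that are monotone in every coordinate and visit all local minima.
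Paths with the same pattern of directions behave like a single-commodity flow.
Two paths with different patterns meet in just one segment of a suitable two-dimensional projection.
We charge all rounding losses to such pairs of paths, which gives the quadratic bound.
The hardness construction places a hard instance at every crossing and shows that these losses are real.

\subsection{Other Related Works}

\paragraph{Simultaneous Spanning Trees.}
Kone\v{c}n\'y et al.~\cite{Konecny} ask for MSTs of $k$ overlapping graphs, under one weight function, that agree on the common part.
Their problem is polynomial for $k=2$ and $\NP$-complete for $k\ge3$.
Lendl, Peis and Timmermans~\cite{LPT} optimize two matroid bases under a constraint on the size of their intersection.

\paragraph{Subset Interconnection Design.}
Here one seeks a sparsest graph in which each of several given node sets induces a connected subgraph; see~\cite{AAR}.
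Chen et al.~\cite{Chen} give fixed-parameter algorithms when there are few sets, and when the sets are small and the solution is tree-like.
In our setting, a single agent may impose $\Omega(n)$ connectivity requirements on sets of unbounded size, so neither result applies.

\paragraph{Disjoint Paths.}
For a fixed number of terminal pairs, disjoint paths can be found in polynomial time in undirected graphs~\cite{RS}, in acyclic digraphs~\cite{FHW}, and in mixed graphs that combine the two~\cite{ZN,GKW}.
Lochet~\cite{Lochet} proved the same for disjoint shortest paths in undirected graphs, and Bentert et al.~\cite{BNRZ} gave a geometric treatment of that problem.
From these two papers we borrow the idea of splitting paths into groups that do not interact, and from~\cite{BNRZ} the use of two-dimensional projections.
Those algorithms guess the crossings, as our exact algorithm does.
Our main algorithm handles an unbounded number of paths and cannot afford to guess.
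Its last step uses the pipage rounding idea of Ageev and Sviridenko~\cite{AS}.

\subsection{Roadmap}

Section~\ref{sec:prelim} fixes the notation, and Section~\ref{sec:hard} proves the lower bounds.
Section~\ref{sec:structure} relates nearly perfect covers to monotone paths.
The approximation algorithm is in Section~\ref{sec:main} and the exact algorithm is in Section~\ref{sec:exact}.
Section~\ref{sec:conclusion} lists open problems.

\section{Preliminaries}
\label{sec:prelim}

An instance consists of a connected undirected graph $G(V,E)$ with $n$ nodes and $m$ edges, and a weight function $w_i$ on $E$ for each agent $i\in[k]=\{1,\dots,k\}$.
MSTs depend only on the order of the weights, so our algorithms replace weights by ranks and assume $w_i:E\to[m]$.
Parallel edges are allowed.
We write $G/U$ for the graph obtained by contracting the edge set $U$ and deleting loops, and we identify a subgraph with its edge set when convenient.

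An \emph{MST cover}, or simply a \emph{cover}, is a set $H\subseteq E$ that contains an MST of $G$ for every agent.
Its \emph{excess} is $|H|-(n-1)$, and $t^*$ is the minimum excess of a cover.
A cover with excess $0$ is \emph{perfect}.

A \emph{cluster} of agent $i$ at level $c$ is a connected component of $(V,\{e:w_i(e)\le c\})$ that has at least one edge.
Two clusters of the same agent are nested or node-disjoint.
We use the following facts, of which the first two are standard.

\begin{itemize}
\item[(F1)] $H$ contains an MST of agent $i$ if and only if the ends of every edge $e$ are joined in $H$ by edges of weight at most $w_i(e)$.
Hence, if $H$ is a cover, then $H\cap C$ connects the nodes of every cluster $C$, and the edges of $H$ that survive in $G/U$ form a cover of $G/U$.
\item[(F2)] If $T$ is an MST of $G$ and $T\cap C$ is a spanning tree of a subgraph $C$, then $T\cap C$ is an MST of $C$ and $T\setminus C$ is an MST of $G/C$.
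\item[(F3)] If Kruskal's algorithm breaks ties in favor of a set $U$, it returns an MST with as many edges of $U$ as possible~\cite[Section 5.2]{LWXZ}.
\item[(F4)] In polynomial time one can find a perfect cover or decide that there is none~\cite[Section 4]{LWXZ}.
\end{itemize}

\section{Hardness Results}
\label{sec:hard}

Both reductions derive edge weights from node potentials.

\begin{observation}
\label{obs:potential}
Let $\pi:V\to\mathbb R$, let $w(uv)=\max\{\pi(u),\pi(v)\}$, and suppose that every node has a path to a root $\rho$ along which $\pi$ does not increase.
Then a spanning tree rooted at $\rho$ is an MST if and only if no node has a parent of larger potential.
\end{observation}

Indeed, every spanning tree has weight at least $\sum_{v\ne\rho}\pi(v)$, equality holds exactly for the stated trees, and such a tree exists.

\begin{theorem}
\label{thm:hard}
Fix $k\ge3$ and $\epsilon\in(0,1/2)$.
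Unless $\PP=\NP$, no polynomial-time algorithm for MMCP with $k$ agents always returns a cover with excess $O((t^*)^{2-\epsilon})$, and none always returns a cover with excess $O(n^{1/2-\epsilon}\,t^*)$.
\end{theorem}

\begin{proof}
Agents can be duplicated, so let $k=3$.
We reduce from the following problem.
We are given a connected graph $\Gamma$ with $\nu$ nodes and four disjoint sets of terminals: $\alpha$ west, $\alpha$ east, $\beta$ south and $\beta$ north terminals, where $\alpha,\beta\ge1$.
The question is whether there are $\alpha+\beta$ node-disjoint paths, of which $\alpha$ join west to east terminals and $\beta$ join south to north terminals.
Undirected two-commodity integral flow with unit capacities is $\NP$-complete~\cite{EIS}.
It reduces to our problem by attaching one pendant edge per unit of demand to each source and sink and taking the line graph.

Take a root $\rho$ and a copy $\Gamma_{x,y}$ of $\Gamma$ for each $(x,y)\in[L]^2$.
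The nodes of $\Gamma_{x,y}$ have position $(x,y)$.
Join the $j$th east terminal of $\Gamma_{x,y}$ to the $j$th west terminal of $\Gamma_{x+1,y}$ by a \emph{link}, which is a two-edge path whose middle node has position $(x+\frac12,y)$.
In the same way, link the north terminals of $\Gamma_{x,y}$ to the south terminals of $\Gamma_{x,y+1}$ through nodes at $(x,y+\frac12)$.
Join each terminal that has no link to $\rho$ by an edge.
The graph has $n\le2L^2\nu$ nodes.

The three agents give a node at position $(x,y)$ the potentials
\[
\pi_1=x+y,\qquad \pi_2=-x-y,\qquad \pi_3=x-y,
\]
and give $\rho$ a potential below all others.
Their edge weights are defined as in Observation~\ref{obs:potential}.
Potentials decrease to the west and south for agent $1$, to the east and north for agent $2$, and to the west and north for agent $3$.
As $\Gamma$ is connected, the observation applies.

Suppose that the paths exist.
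Extend them to a spanning forest of $\Gamma$ with one path in each component.
Let $H$ consist of this forest in every copy and all edges outside the copies.
Then $H-\rho$ is a forest with $L(\alpha+\beta)$ components.
Each crosses a whole row or column and is joined to $\rho$ at both ends.
For each agent, every node therefore has a non-increasing path to $\rho$ in $H$.
So $H$ is a cover, and $t^*\le L(\alpha+\beta)\le L\nu$.

Conversely, let $H$ be a cover with excess less than $(L-2)^2/3$, containing MSTs $T_1,T_2,T_3$.
It contains all links, because the middle node of a link has one neighbor as its parent in $T_1$ and the other in $T_2$.
Fewer than $(L-2)^2$ edges of $H$ are missing from some $T_i$, and each edge touches at most one copy.
Hence there is a copy not on the boundary such that all edges of $H$ touching it lie in all three trees.

Let $K$ be a component of $H$ restricted to the nodes of this copy, and let $n_W,n_E,n_S,n_N$ count its terminals of each kind.
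Since $K$ is a subtree of $T_i$, exactly one edge of $T_i$ leaves $K$ toward the root.
The link edges at $K$ that do so are exactly those along which $\pi_i$ decreases.
Thus
\[
n_W+n_S=n_E+n_N=n_W+n_N=1.
\]
So $K$ contains exactly two terminals, either west and east or south and north.
These components contain the required paths.

It is therefore $\NP$-hard to distinguish $t^*\le L\nu$ from $t^*\ge(L-2)^2/3$.
Let $L=\nu^c$ for an integer $c>2/\epsilon$.
In the first case, both $(t^*)^{2-\epsilon}$ and $n^{1/2-\epsilon}t^*$ are $o(L^2)$, which proves the theorem.
\end{proof}

\begin{theorem}
\label{thm:w1}
Deciding whether $t^*\le t$ is $\Wone$-hard with parameter $k+t$.
\end{theorem}

\begin{proof}
Finding node-disjoint paths between $q$ terminal pairs $(s_j,d_j)$ in an acyclic digraph is $\Wone$-hard with parameter $q$.
This follows from the arc-disjoint version~\cite{Slivkins} by taking the line digraph.
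By adding new terminals, we may assume that they are distinct, that each has a single neighbor, which is not a terminal, and that a topological numbering $\pi$ puts the $s_j$ first and the $d_j$ last.
Let $G$ be the underlying undirected graph together with a root $\rho$ adjacent to all nodes.

Each agent regards $q$ of the $2q$ \emph{terminal edges} $\rho s_j,\rho d_j$ as cheap (lighter than all other edges) and the remaining $q$ as expensive (heavier than all other edges).
Since $G$ is connected without the terminal edges, her MSTs contain all her cheap edges and no expensive one.
For agent $1$ the edges $\rho s_j$ are cheap, and all edges but the expensive ones get their weights from the potential $\pi$, with $\rho$ lowest.
Agent $2$ is defined in the same way from the edges $\rho d_j$ and the potential $-\pi$, again with $\rho$ lowest.
For agent $2+j$ the cheap edges are $\rho s_j$ and all $\rho d_l$ with $l\ne j$, and all non-terminal edges have the same weight.
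Let $t=q$.

If the paths exist, take them, all terminal edges, and an edge from $\rho$ to every node off the paths.
This is a cover with excess $q$.

Conversely, a cover with excess at most $q$ contains all $2q$ terminal edges.
So its MSTs all have the same $n-1-q$ non-terminal edges, which form a forest with $q+1$ components.
For each agent, the $q+1$ ends of her cheap edges lie in different components.
Agents $2$ and $2+j$ then force $s_j$ and $d_j$ into the same component, and these components differ for different $j$.
By Observation~\ref{obs:potential} for agent $1$, applied without her expensive edges, $\pi$ decreases along the forest path from $d_j$ to $s_j$.
The reverse of this path is a directed path.
\end{proof}

\section{Structure of Nearly Perfect Covers}
\label{sec:structure}

In a graph with at least two nodes, let $h_i(v)$ be the smallest $w_i$-weight of an edge at $v$.
We call $h(v)=(h_1(v),\dots,h_k(v))\in[m]^k$ the \emph{height} of $v$, and compare heights coordinate-wise.
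An edge $uv$ is \emph{tight} if $w_i(uv)=\max\{h_i(u),h_i(v)\}$ for all $i$.

\begin{definition}[Drainage]
A \emph{plateau} is a connected component of the graph on $V$ formed by the tight edges whose ends have the same height.
It is a \emph{basin} if no tight edge joins one of its nodes $v$ to an outside node $u$ with $h(u)\le h(v)$.
A path of tight edges, possibly a single node, is \emph{monotone} if each $h_i$ is non-decreasing or non-increasing along it.
A \emph{drainage} is a family of node-disjoint monotone paths that meets every basin.
\end{definition}

From any node, tight edges lead into a basin without increasing the height, and from there to a path of a given drainage.
So we can give each node $v$ off the paths a tight edge to a node $u$ with $h(u)\le h(v)$, in such a way that following these edges always leads to a path.
These edges and the paths form a spanning forest with one component per path.
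We call any such forest a \emph{forest of the drainage}; one can be found by breadth-first search.

\begin{lemma}
\label{lem:to-cover}
Let $F$ be a forest of a drainage with $q$ paths.
For every agent $i$, the weight $w_i(F)$ is determined by the pairs of ends of the paths, and $F$ is contained in an MST.
Consequently, $F$ can be extended in polynomial time to a cover with excess at most $(k-1)(q-1)$.
\end{lemma}

\begin{proof}
Root each component at an end of its path with the smaller value of $h_i$.
By tightness, the parent edge of every non-root node $v$ has weight $h_i(v)$.
So $w_i(F)$ is the sum of $h_i$ over all nodes but the roots, which proves the first claim.

Run Kruskal's algorithm with ties in favor of $F$, and suppose that it rejects an edge of $F$ of weight $c$.
This edge lies on a cycle whose edges have weight at most $c$, and whose edges of weight $c$ all belong to $F$.
Its child end $v$ has $h_i(v)=c$.
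So the other cycle edge at $v$ also has weight $c$, belongs to $F$, and has $v$ as its parent end.
Repeating this argument puts the whole cycle in $F$, a contradiction.
Thus each agent needs only $q-1$ edges in addition to the $n-q$ edges of $F$.
\end{proof}

A converse holds when few nodes meet all clusters.
The set $Y$ in the next lemma is needed only in Section~\ref{sec:exact}.

\begin{lemma}
\label{lem:to-drainage}
Suppose that $t^*\le t$, and that for each agent $i$ a set $Z_i$ of at most $z$ nodes meets all her clusters.
Then there is a drainage $\cW$ with $q\le12k(t+z)$ paths.
Moreover, there is a set $Y$ of fewer than $t+q$ edges with the following property.
If $F$ is a forest of any drainage with the same pairs of ends as $\cW$, then $F\cup Y$ is a cover with excess at most $t$.
\end{lemma}

\begin{proof}
Let $H$ be a cover with excess at most $t$, containing MSTs $T_1,\dots,T_k$.
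Identify the nodes of $Z_i$ in $T_i$, and let $F_i$ be an MST of the resulting graph under $w_i$.
In $G$, the set $F_i$ is a spanning forest with one node of $Z_i$ in each component, which we take as the root.

Consider $v\notin Z_i$.
Its cluster at level $h_i(v)$ meets $Z_i$.
By (F1), $v$ is joined to $Z_i$ by edges of weight at most $h_i(v)$ in $T_i$, and hence also in $F_i$.
So the parent edge $vu$ of $v$ in $F_i$ satisfies
\begin{equation}
\label{eq:parent}
w_i(vu)=h_i(v)\ge h_i(u).
\end{equation}
In particular, all edges of the forest $I=\bigcap_iF_i$ are tight.
We have $|H\setminus I|\le k(t+z)$.
Let $R$ consist of the sets $Z_i$ and the ends of the edges in $H\setminus I$, so that $|R|\le3k(t+z)$.

Starting from $H$, repeatedly delete a node of degree one outside $R$, and let $K$ be the remaining graph.
By induction, the edge deleted with a node $v$ is its parent edge in every $F_i$, since all other edges at $v$ are parent edges of nodes deleted earlier.
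By~\eqref{eq:parent}, following these edges from a node of a basin never leaves the basin.
Hence $K$ meets every basin.

The edges of $I$ in $K$ form a forest whose leaves lie in $R$, and this forest contains all edges of $K$ at nodes outside $R$.
So at most $|R|$ nodes outside $R$ have degree at least three in $K$.
Add them to $R$ to obtain $R'$.
The components of $K-R'$ are paths.
There are fewer than $|R'|$ of them, because replacing each by an edge between its two neighbors gives a forest on $R'$.
Every edge of such a path lies in $F_i$, and every node of it has one of its two edges in $K$ as its parent edge.
Thus $F_i$ directs the whole path one way, and the path is monotone by~\eqref{eq:parent}.
These paths and the single nodes of $R'$ form a drainage $\cW$ with $q\le4|R|$ paths.

Let $Y$ be the set of edges of $K$ that lie on no path of $\cW$.
Then $H\setminus Y$ is a forest of $\cW$ and is contained in every $T_i$.
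Also $|Y|=|H|-(n-q)<t+q$, and every end of an edge of $Y$ is an end of a path.
Let $F$ be as in the statement.
It partitions the ends of the paths in the same way as $H\setminus Y$, so $F\cup(Y\cap T_i)$ is a spanning tree.
By Lemma~\ref{lem:to-cover}, this tree has weight $w_i(T_i)$.
Hence $F\cup Y$ is a cover with at most $|H|$ edges.
\end{proof}

The assumption of Lemma~\ref{lem:to-drainage} can be enforced at a small cost.

\begin{lemma}
\label{lem:contract}
In polynomial time we can contract $G$ to a graph $G'$ such that:
\begin{itemize}
\item[(a)] $G'$ has a cover with excess at most $t^*$;
\item[(b)] for each agent, some set of at most $kt^*$ nodes meets all her clusters in $G'$;
\item[(c)] any cover of $G'$ can be extended in polynomial time to a cover of $G$, with an increase of at most $k^2t^*$ in the excess.
\end{itemize}
\end{lemma}

\begin{proof}
Call a cluster \emph{perfect} if, as a graph with all $k$ weight functions, it has a perfect cover.
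Let $G_0=G$.
For $i=1,\dots,k$, let $U_i$ be the union of the inclusion-maximal perfect clusters of agent $i$ in $G_{i-1}$.
These clusters are node-disjoint.
Let $I_i$ be the union of one perfect cover of each, found by (F4), and put $G_i=G_{i-1}/U_i$.
Let $G'=G_k$.

(a) By (F1), a cover of $G_{i-1}$ has at least $|I_i|$ edges in $U_i$ and yields a cover of $G_i$.
The number of nodes drops by $|I_i|$, so the minimum excess does not increase.

(b) Let $H$ be an optimal cover of $G_{i-1}$, containing MSTs $T_1,\dots,T_k$, and let $C$ be a cluster of agent $i$.
If $T_i\cap C$ lies in all $T_j$, then $C$ is perfect by (F2).
So every imperfect cluster contains an edge of $\bigcup_j(H\setminus T_j)$, and agent $i$ has at most $kt^*$ node-disjoint imperfect clusters in $G_{i-1}$.

Now take node-disjoint clusters of agent $i$ in $G'$.
In each, choose an edge, and consider the cluster of $G_{i-1}$ at the same level that contains this edge.
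These clusters are node-disjoint, and they are imperfect because the chosen edges were not contracted.
So agent $i$ has at most $kt^*$ inclusion-minimal clusters in $G'$.
Take one node from each.

(c) Let $H'$ be a cover of $G_i$, and let $J\subseteq H'$ be an MST of agent $j$.
Then $I_i\cup J$ is a spanning tree of $G_{i-1}$.
Run Kruskal's algorithm for agent $j$ on $G_{i-1}$, breaking ties in the order $I_i$, $U_i\setminus I_i$, $J$, all other edges.
Call the result $T$.

No edge of $U_i\setminus I_i$ is accepted, since its ends are joined by earlier edges of $I_i$.
Every edge of $J$ is accepted, since by (F3) its ends are not joined by earlier edges even after $U_i$ is contracted.
With $H$ and $T_j$ as in (b), (F3) also gives
\[
|T\cap I_i|=|T\cap U_i|\ge|T_j\cap U_i|\ge|H\cap U_i|-t^*\ge|I_i|-t^*.
\]
So $T$ has at most $t^*$ edges outside $I_i\cup J$.
Adding $I_i$ and the trees $T$ of all agents to $H'$ gives a cover of $G_{i-1}$ whose excess is larger by at most $kt^*$.
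Apply this for $i=k,\dots,1$.
\end{proof}

\section{Cut-and-Round Algorithm}
\label{sec:main}

This section proves our main result.
For fixed $k\ge3$, its exponents match those of Theorem~\ref{thm:hard}.

\begin{theorem}
\label{thm:main}
Algorithm~\ref{alg:main} runs in deterministic time $2^{O(k)}m^{O(1)}$ and returns a cover whose excess is both $O(k^9(t^*)^2)$ and $O(k^5\sqrt n\,t^*)$.
\end{theorem}

\paragraph{Algorithmic Framework.}
By Section~\ref{sec:structure}, it suffices to find a drainage with few paths.
For a \emph{sign vector} $s\in\{\pm1\}^k$, let $D_s$ be the digraph that has an arc from $u$ to $v$ for every tight edge $uv$ with $s_i(h_i(v)-h_i(u))\ge0$ for all $i$.
The monotone paths are the directed paths of these digraphs.
We consider flows in $D_s$ that may start and end at any node.
The \emph{value} of a flow is the total amount that starts, and the \emph{inflow} of a plateau is the amount that starts in it or enters it from outside.

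Consider the linear program that chooses a flow in each $D_s$, such that every node carries at most $1$ in total and every basin has total inflow at least $1$, and that minimizes the total value $\tau$.
Every drainage gives a feasible solution, and $\tau\ge1$ because there is a basin.
A directed cycle of $D_s$ lies within a plateau, and a monotone path meets a plateau in a single subpath.
So after decomposing the flows and dropping cycles, we obtain a \emph{fractional drainage} of weight $\tau$.
This is a family of monotone paths $P$, with sign vectors $s(P)$ and weights $x_P>0$, in which each node lies on weight at most $1$ and each basin is met by weight at least $1$.

The flows cannot be rounded separately, because they share the basins.
We will cut the paths into pieces and regroup the pieces into new flows, so that each basin is served by only one of them.
We then round each new flow and repair the collisions.

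\subsection{The Complete Algorithm}

\begin{algorithm}[htb]
\caption{Cut-and-Round Algorithm}
\label{alg:main}
\begin{algorithmic}[1]
\REQUIRE A connected graph $G(V,E)$ and the rankings of $k$ agents.
\ENSURE An MST cover of $G$.
\STATE Contract $G$ to $G'$ (Lemma~\ref{lem:contract}); $H'\leftarrow\emptyset$.
\IF{$G'$ has at least two nodes}
\STATE Compute a fractional drainage of $G'$ of minimum weight.
\STATE Turn it into a drainage (Lemma~\ref{lem:round}).
\STATE Extend a forest of this drainage to a cover $H'$ of $G'$ (Lemma~\ref{lem:to-cover}).
\ENDIF
\STATE Extend $H'$ to a cover $H$ of $G$ (Lemma~\ref{lem:contract}).
\RETURN the smaller of $H$ and a union of one arbitrary MST per agent.
\end{algorithmic}
\end{algorithm}

The one missing ingredient of Algorithm~\ref{alg:main} is the following lemma, which is proved in the next three subsections.

\begin{lemma}
\label{lem:round}
A fractional drainage of weight $\tau$ can be turned, in time polynomial in its size, $k$ and $m$, into a drainage with $O(k^4\tau^2)$ paths.
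\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
If $G'$ is a single node, then $H'$ has excess $0$.
Otherwise, Lemmas~\ref{lem:contract} and~\ref{lem:to-drainage} give $\tau=O(k^2t^*)$.
By Lemma~\ref{lem:round} the drainage has $O(k^8(t^*)^2)$ paths, so $H'$ has excess $O(k^9(t^*)^2)$ by Lemma~\ref{lem:to-cover}.
Passing to $H$ adds at most $k^2t^*$.
A union of $k$ trees has excess less than $kn$.
The smaller of the two bounds is at most their geometric mean, which is $O(k^5\sqrt n\,t^*)$.
The linear program has size $2^{O(k)}m^{O(1)}$, and all steps are polynomial in that size.
\end{proof}

\subsection{Cutting the Paths}

Fix two coordinates $i<j$.
The \emph{plane} $ij$ is the grid graph on $[m]^2$, and a node $v$ projects to the point $(h_i(v),h_j(v))$.
To distinguish grid edges from edges of the instance, we call them \emph{steps}.
For every tight edge, fix a shortest grid path between the projections of its ends, called its \emph{route}.
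The \emph{trace} of a monotone path is the concatenation of its routes; it may be a single point.

A grid path is \emph{rising} if it can be traversed by moving only right and up, and \emph{falling} if it can be traversed by moving only right and down.
The \emph{sign} of a path $P$ in this plane is $s_i(P)s_j(P)$.
Positive paths have rising traces, and negative paths have falling traces.

\begin{observation}
\label{obs:cross}
If a rising and a falling grid path meet, their intersection is a common subpath, which is a point or a horizontal or vertical segment.
\end{observation}

\begin{proof}
Any two common points agree in a coordinate, so all common points lie on one horizontal or vertical line.
Each of the two paths contains the whole segment between any two of its points on that line.
\end{proof}

In particular, if one of the two paths turns at a point, the other does not contain both steps of the turn.

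For a point or step $y$, let $a(y)$ and $b(y)$ be the weights of the positive and of the negative paths whose traces contain $y$.
A \emph{flag} is a pair $(p,e)$ of a step $e$ and an end $p$ of it.
Define
\[
\varphi(p,e)=a(e)\bigl(b(p)-b(e)\bigr)+b(e)\bigl(a(p)-a(e)\bigr).
\]
This is the sum of $x_Px_Q$ over all positive $P$ and negative $Q$ such that both traces contain $p$ and exactly one contains $e$.
By Observation~\ref{obs:cross}, a pair is counted for at most four flags.
The sum of $x_Px_Q$ over all such pairs is at most $\tau^2/4$.
Therefore
\begin{equation}
\label{eq:flags}
\sum_{(p,e)}\varphi(p,e)\le\tau^2.
\end{equation}

Given a threshold $\theta\in(1/6,1/3)$, define the \emph{state} of a path $P$ at a point or step $y$ of its trace as follows.
\[
\begin{array}{c|cc}
 & b(y)<\theta & b(y)\ge\theta\\ \hline
a(y)<\theta & \text{the sign of }P & -\\
a(y)\ge\theta & + & \text{mixed}
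\end{array}
\]
Points in the upper left case are \emph{free}, and points in the lower right case are \emph{mixed}.
Each mixed point will be given a \emph{direction}, horizontal or vertical.
A flag $(p,e)$ with $e$ on the trace of $P$ is a \emph{break} of $P$ if one of the following holds:
\begin{itemize}
\item[(B1)] $P$ has different states at $p$ and at $e$;
\item[(B2)] the trace turns at $p$, and the state of $P$ at $p$ is the opposite of its sign;
\item[(B3)] $p$ is mixed and $e$ is not parallel to its direction.
\end{itemize}

\begin{lemma}
\label{lem:breaks}
In polynomial time we can choose $\theta$ and the directions so that the breaks have total weight at most $96\tau^2$, where a break of $P$ has weight $x_P$.
\end{lemma}

\begin{proof}
Choose $\theta$ uniformly at random.
We bound the three kinds of breaks using~\eqref{eq:flags}.

(B1) Fix a flag $(p,e)$.
The positive paths through $e$ have weight $a(e)$.
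Their states at $p$ and $e$ differ only if
\[
b(e)<\theta\le b(p)\qquad\text{or}\qquad a(e)<\theta\le\min\{a(p),b(e)\}.
\]
The first event has probability at most $6(b(p)-b(e))$.
The second has probability at most $6(a(p)-a(e))$, and is possible only if $a(e)<b(e)$.
So the expected weight of these breaks is at most $6\varphi(p,e)$.
Negative paths are symmetric, and the expected total is at most $12\tau^2$.

(B2) Suppose that a positive path turns at $p$, using steps $e$ and $e'$, and has state $-$ there.
No negative trace contains both steps, so
\[
\bigl(b(p)-b(e)\bigr)+\bigl(b(p)-b(e')\bigr)\ge b(p)>1/6.
\]
Multiply by the weight of the path and sum over all such turns.
Their total weight is at most $6\sum_{(p,e)}a(e)(b(p)-b(e))$.
Negative paths are symmetric and each turn gives two breaks, so the total is at most $12\tau^2$.

(B3) We define a direction for every point $p$ with $a(p),b(p)>1/6$, independently of $\theta$.
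Draw a positive path $P$ and a negative path $Q$ through $p$, independently and with probabilities proportional to their weights.
Let $\delta$ be the probability that they use different sets of steps at $p$.
Then $a(p)b(p)\delta\le\sum_e\varphi(p,e)$.
Make the direction horizontal if $P$ has a horizontal step at $p$ with probability at least $1/2$, and vertical otherwise.
Call a path \emph{wrong} if it has a step at $p$ that is not parallel to this direction.

Suppose that $Q$ is wrong.
If the direction is horizontal, the two sets differ whenever $P$ has a horizontal step, because the traces cannot share a turn.
If it is vertical, they differ whenever $P$ has no horizontal step.
In both cases $\Pr[Q\text{ is wrong}]\le2\delta$, and so $\Pr[P\text{ is wrong}]\le3\delta$.
The wrong paths thus have weight at most
\[
3\delta\bigl(a(p)+b(p)\bigr)\le36\,\delta\,a(p)b(p)\le36\sum_e\varphi(p,e).
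\]
Each has at most two breaks at $p$, so the total is at most $72\tau^2$.

Hence some $\theta$ achieves $96\tau^2$.
The breaks change only when $\theta$ passes one of the $O(m^2)$ values $a(y)$ and $b(y)$, so we can try all cases.
\end{proof}

Apply Lemma~\ref{lem:breaks} in every plane.
From each path $P$, delete every edge whose route in some plane contains the step of a break of $P$.
Among the remaining subpaths, keep those that meet a basin and call them \emph{pieces}.
They inherit the weight and sign vector of $P$.
Each break deletes one edge, so the pieces form a fractional drainage of weight
\begin{equation}
\label{eq:pieces}
\tau'\le\tau+48k^2\tau^2=O(k^2\tau^2).
\end{equation}
The quantities $a$, $b$, $\varphi$ and the states continue to refer to the original paths.

\subsection{Regrouping the Pieces}

By (B1), the state of a piece is constant along its trace in each plane $ij$.
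If this state is mixed, then by (B3) all points of the trace have the same direction, and all its steps are parallel to it.
Let $\lambda_{ij}\in\{+,-,\hor,\ver\}$ be the state or, in the mixed case, the direction.
The vector $\lambda=(\lambda_{ij})_{i<j}$ is the \emph{label} of the piece, and we put $\lambda_{ji}=\lambda_{ij}$.
The definition of the states, (B2) and (B3) give the following properties.
\begin{itemize}
\item[(L1)] All pieces through a non-free point of the plane $ij$ have the same $\lambda_{ij}$.
For a piece through a free point, $\lambda_{ij}$ is its sign.
\item[(L2)] If neither $h_i$ nor $h_j$ is constant on a piece, then $\lambda_{ij}$ is its sign.
\item[(L3)] Let $i<j$.
If $\lambda_{ij}=\hor$, then $h_j$ is constant on the piece, and if $\lambda_{ij}=\ver$, then $h_i$ is.
We say that $\lambda$ \emph{freezes} that coordinate.
\end{itemize}

In every plane, a basin projects to a point $p$ with $a(p)+b(p)\ge1$, which is not free.
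By (L1), all pieces that meet a basin have the same label.
We call it the label of the basin.
In particular, at most $n$ labels occur.

\begin{lemma}
\label{lem:orient}
For each label $\lambda$ that occurs, we can compute a sign vector $s^\lambda$ with $s^\lambda_is^\lambda_j=\lambda_{ij}$ for all distinct unfrozen coordinates $i,j$.
Every piece with label $\lambda$, or its reverse, is a directed path of $D_{s^\lambda}$.
\end{lemma}

\begin{proof}
Let $B$ be a basin with label $\lambda$.
If $i$ and $j$ are unfrozen, then $\lambda_{ij}\in\{+,-\}$.
The projection of $B$ is not free, so the original paths that meet $B$ and have sign $-\lambda_{ij}$ in this plane have weight less than $1/3$.
The paths that meet $B$ have weight at least $1$.
Hence, for any three unfrozen coordinates $i,j,l$, some path has the signs $\lambda_{ij}$, $\lambda_{jl}$ and $\lambda_{il}$ in the three planes.
It follows that $\lambda_{ij}\lambda_{jl}\lambda_{il}=+1$.

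Fix an unfrozen coordinate $l$, if there is one.
Put $s^\lambda_j=\lambda_{lj}$ for every other unfrozen $j$, and set all remaining entries to $+1$.
This proves the first claim.
The coordinates that vary on a piece $P$ with label $\lambda$ are unfrozen by (L3).
For any two of them, (L2) gives $s_i(P)s_j(P)=s^\lambda_is^\lambda_j$.
So $s(P)$ agrees with $s^\lambda$ on all of them, or with $-s^\lambda$ on all of them.
\end{proof}

The pieces with label $\lambda$ thus add up to a single flow $f_\lambda$ in $D_{s^\lambda}$.
It sends at most $1$ through each node, and gives inflow at least $1$ to each basin with label $\lambda$.

\subsection{Rounding the Flows}

The \emph{outer variables} of a flow are its amounts on the arcs between different plateaus and the amount that starts in each plateau.
We regard a family of directed paths as an integral flow.

\begin{lemma}
\label{lem:pipage}
Let $c$ be an affine function of the outer variables.
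In polynomial time we can replace $f_\lambda$ by node-disjoint directed paths of $D_{s^\lambda}$ that meet all basins with label $\lambda$, such that $c$ does not increase and every outer variable that was zero stays zero.
\end{lemma}

\begin{proof}
Split every node into an arc, and add a node $o$ at which all flow starts and ends.
Then $f_\lambda$ becomes a circulation with all amounts in $[0,1]$.
In this proof, a basin means a basin with label $\lambda$.

Whenever a basin has inflow exactly $1$, shrink it to a single arc that carries $1$, and remember the original ends of the arcs that enter and leave it.
Suppose that all unshrunk basins have inflow greater than $1$ and some arc is fractional.
By flow conservation, the fractional arcs contain an undirected cycle.
Push flow around it, in a direction that does not increase $c$, until an arc becomes integral or the inflow of an unshrunk basin falls to $1$.
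Integral arcs never change and each basin is shrunk at most once, so there are polynomially many pushes.
A push multiplies the common denominator by at most the number of arcs, so the numbers keep polynomial length.

The final circulation is integral.
Its cycles that avoid $o$ lie within plateaus and are dropped.
The others give node-disjoint paths that meet all basins.
A shrunk basin is used by exactly one path, which can be routed inside the basin because a plateau is strongly connected in $D_{s^\lambda}$.
These last operations do not change the outer variables.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:round}]
In the plane $ij$, let $A_+(y)$ be the weight of the pieces with $\lambda_{ij}=+$ whose traces contain the point or step $y$.
Define $A_-(y)$ likewise.
A trace visits each point at most once, and does so either at its start or while following the route of an arc between plateaus.
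So $A_\pm(y)$ are linear functions of the outer variables of the flows $f_\lambda$.
They keep their meaning when a flow is replaced by paths, to which we give the same label.
Define
\[
\Psi=\sum_{i<j}\ \sum_{(p,e):\,p\text{ free}}
\Bigl[A_+(e)\bigl(A_-(p)-A_-(e)\bigr)+A_-(e)\bigl(A_+(p)-A_+(e)\bigr)\Bigr],
\]
and let $\Phi$ be $\Psi$ plus the total value of the flows.

\emph{The initial value of $\Phi$.}
Let $(p,e)$ be a flag with $p$ free.
For the pieces through $p$, the entry $\lambda_{ij}$ is the sign.
Pieces of the same path share no step, so $A_+(e)\le a(e)<1/3$ and $A_-(e)\le b(e)<1/3$.

Let $\eta(p)$ be the weight of the pieces whose traces have an end at $p$.
If $p$ is an inner point of the trace of a piece, then this piece contains both steps of its original path at $p$.
Each path has at most one such piece, and if the piece avoids $e$, so does the path.
Hence $A_-(p)-A_-(e)\le b(p)-b(e)+\eta(p)$, and symmetrically for $A_+$.
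The term of the flag $(p,e)$ is therefore at most $\varphi(p,e)+\eta(p)$.
Each point lies in at most four flags, and $\sum_p\eta(p)\le2\tau'$.
By~\eqref{eq:flags} and~\eqref{eq:pieces},
\[
\Phi\le\tau'+k^2(\tau^2+8\tau')=O(k^4\tau^2).
\]

\emph{Rounding.}
In each plane, a label contributes to at most one of $A_+$ and $A_-$.
So $\Phi$ is affine in the outer variables of each $f_\lambda$ when the other flows are fixed.
Apply Lemma~\ref{lem:pipage} to the labels one after another, with $c=\Phi$.
We obtain monotone paths that meet all basins, such that paths with the same label are disjoint and the number of paths plus $\Psi$ is $O(k^4\tau^2)$.
Now $\Psi$ is a sum of non-negative integer contributions of pairs of paths.
Discard the paths that meet no basin.

\emph{Repairing the collisions.}
Suppose that paths $P$ and $Q$ share a node.
Their labels $\lambda$ and $\mu$ differ in some plane $ij$.
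Zero outer variables stayed zero, so every point of the trace of $P$ lies on the trace of a piece with label $\lambda$, and similarly for $Q$.
By (L1), all common points of the two traces are free, and we may assume that $\lambda_{ij}=+$ and $\mu_{ij}=-$.

The trace of $P$ is rising.
This follows from Lemma~\ref{lem:orient} if $\lambda$ freezes neither $i$ nor $j$.
Otherwise the frozen coordinate is constant on every arc of $P$, and the trace is straight.
In the same way, the trace of $Q$ is falling.
By Observation~\ref{obs:cross}, the traces meet in a segment $S$, all of whose points are free.

Since $P$ meets a basin, its trace contains a point that is not free, and so it has a step that leaves $S$.
This step is not on the trace of $Q$, so the pair contributes at least $1$ to $\Psi$.
Thus at most $\Psi$ pairs of paths intersect.
Moreover, the nodes of $Q$ that project into $S$ form a subpath.
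It contains all nodes shared with $P$, and it contains no node of a basin.

For every intersecting pair, delete this subpath from $Q$.
Each deletion increases the number of paths by at most one.
The remaining paths are monotone, node-disjoint, and still meet every basin.
They form a drainage with $O(k^4\tau^2)$ paths.
\end{proof}

\section{Extension: Exact Solutions for Constant Excess}
\label{sec:exact}

When the excess is constant, we can guess the crossings instead of paying for them.

\begin{theorem}
\label{thm:exact}
Given $t\ge1$, one can find a cover with excess at most $t$, or decide that there is none, in time $g(k,t)\cdot m^{O(k^8t^3)}$ for some function $g$.
\end{theorem}

We use the theorem of Robertson and Seymour~\cite{RS} that node-disjoint paths between $q$ given pairs of nodes in an undirected graph can be found, if they exist, in time $g(q)\,m^{O(1)}$.
The proof of the next lemma follows the strategy of~\cite{Lochet,BNRZ}, and its dynamic program adapts those of~\cite{FHW,GKW}.

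\begin{lemma}
\label{lem:ends}
Given $q$ pairs of nodes, a drainage with these pairs of ends can be found, if one exists, in time $g(k,q)\cdot m^{O(k^2q^3)}$ for some function $g$.
\end{lemma}

\begin{proof}
Consider such a drainage, and fix a sign vector for each of its paths.
Suppose that $P$ is positive and $Q$ is negative in the plane $ij$.
Extend their traces to a rising path from $(1,1)$ to $(m,m)$ and a falling path from $(1,m)$ to $(m,1)$.
These meet in some point $(c,d)$.
None of the four open quadrants at $(c,d)$ meets both traces.
Mark the value $c$ in coordinate $i$ and the value $d$ in coordinate $j$.
Doing so for all such pairs and planes creates $O(k^2q^2)$ marks.

In each coordinate, partition $[m]$ into the single marked values and the maximal unmarked intervals.
The products of these parts divide the nodes into \emph{cells}, according to their heights.
A monotone path meets $O(k^2q^2)$ cells, each in one subpath.
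If the parts of a cell in coordinates $i$ and $j$ are both unmarked, then all paths that meet the cell have the same sign in the plane $ij$.
The coordinates with a marked part are constant on the cell.
So for each cell there is one sign vector $s$ such that all subpaths in the cell, suitably oriented, are directed paths of $D_s$.

Guess the marks, the sequence of ends of the subpaths along each path, their orientations, and the vector $s$ of each visited cell.
Check that the guessed ends along each path have monotone heights, that consecutive subpaths are joined by tight edges, and that every basin lies in a visited cell.
The cells are now independent.
In each, we need at most $q$ disjoint directed paths of $D_s$, with given ends, that meet all basins of the cell.
Any solutions for the cells combine into a drainage.

To solve a cell, process its plateaus in non-decreasing order of $\sum_is_ih_i$.
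Every arc between two plateaus goes forward in this order.
A state of the dynamic program records, for each path, its last node so far or that it has not started.
For the next plateau, try all choices of the paths that visit it and of the nodes at which they enter and leave.
A path that has not started must enter at its given first node, and any other path must enter at an out-neighbor of its last node.
A basin must have at least one visitor.
Test each choice with the algorithm of Robertson and Seymour inside the plateau.
At the end, accept if every path is at its given last node.
There are $n^{O(q)}$ states and transitions.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
Suppose that $H$ is a cover with excess at most $t$, containing MSTs $T_1,\dots,T_k$.
Guess the set $Z$ of ends of the edges in $H\setminus\bigcap_iT_i$.
It has at most $2kt$ nodes.

Let $C$ be a cluster of any agent that avoids $Z$.
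Then $H\cap C$ is a spanning tree of $C$ that lies in every $T_i$.
By (F2), $C$ has a perfect cover, and for every agent the MST weight of $G$ is the sum of the MST weights of $C$ and $G/C$.
Hence any perfect cover of $C$, together with any cover of $G/C$, is a cover of $G$ with the same excess.
In addition, $H\setminus C$ is a cover of $G/C$ with excess at most $t$, and its MSTs $T_i\setminus C$ define the same set $Z$.
We therefore store a perfect cover of $C$, found by (F4), contract $C$, and repeat.

If a single node remains, we are done.
Otherwise $Z$ meets all clusters of all agents, and Lemma~\ref{lem:to-drainage} applies with $z=2kt$ and $q=O(k^2t)$.
Guess the set $Y$ and the ends of the paths of $\cW$.
Find a drainage with these ends by Lemma~\ref{lem:ends}, and take a forest $F$ of it.
For the correct guesses, $F\cup Y$ and the stored edges form a cover with excess at most $t$.
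We test every candidate, so a wrong guess cannot produce a wrong answer.
The running time is dominated by Lemma~\ref{lem:ends}.
\end{proof}

\section{Conclusion and Open Problems}
\label{sec:conclusion}

We measured an MST cover by the number of edges that it uses beyond a spanning tree.
For every fixed $k\ge3$, the best polynomial-time guarantee has exponent $2$ in terms of the optimum, and the best approximation ratio has exponent $1/2$ in terms of $n$, unless $\PP=\NP$.
When the excess is also fixed, an optimal cover can be found in polynomial time.

Several questions remain.
We did not optimize the factor $k^9$, and we do not know whether a guarantee of the form $k^{O(1)}(t^*)^2$ can be achieved in time polynomial in $k$.
The exponential factor in our running time comes only from the linear program.
Theorem~\ref{thm:w1} lets $k$ grow with $t$, so it leaves open whether the problem is fixed-parameter tractable in $t$ for fixed $k$.
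Finally, the excess also makes sense when the agents rank the elements of one common matroid.
Our proof relies on paths in a graph, and it would be interesting to know whether the quadratic bound holds in that setting.

\end{document}
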